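# Aggregation Bounds with a Polylogarithmic Gap for Multi-Product Stochastic Production Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider a plant that makes $n$ divisible products by $m$ activities under arbitrary linear capacity constraints. Demand vectors are independent and identically distributed over time, every product may be backordered, and costs are linear. We aggregate periods into blocks of lengths $1,2,4,\ldots$ simultaneously and obtain a second-order cone program of polynomial size. Its solution disaggregates into a policy that never violates a capacity constraint.

Suppose that demand is normal or uniformly sub-Gaussian, that mean demand lies strictly within capacity, and that holding and backorder costs have bounded ratios. Then the long-run average cost of the policy is within a factor $O(\log^{3/2}(n+m))$ of optimal, however heavily the plant is loaded. Up to an additive term that does not depend on the load, the same bound holds against a planner who knows all future demand. The exponent $3/2$ is exact for this aggregate problem. With nonnegative production costs, a guarantee of the same order holds for finite-horizon and discounted problems, uniformly in the horizon.

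## 1. Introduction

When many products compete for many resources, production planning under uncertain demand is a multi-stage stochastic program with a state of high dimension. The number of stages that matter grows without limit as the load approaches capacity. For one product, Levi, Roundy, Shmoys and Truong [15] give a policy within a factor of two of optimal. For several products sharing one resource, there are the structural results of DeCroix and Arreola-Risa [6] and the asymptotic analyses of Wein [19] and Janakiraman, Nagarajan and Veeraraghavan [11].

Less is known for several resources. In related queueing models, Ata and Kumar [2] prove optimality in heavy traffic when the resources pool into a single bottleneck. Shah, Walton and Zhong [18] obtain the optimal order of total queue length for a class of switched networks. For general networks, Ata, Guang, Harrison and Si [1] compute policies from a diffusion approximation. We know of no earlier polynomial-time policy for the general production problem whose worst-case ratio is polylogarithmic in the size of the plant and independent of the load.

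Aggregation offers a way to make such problems small. Zipkin [20, 21] bounded its error in linear programs, and Birge [5] and Kuhn [13] treated stochastic programs. Maggioni and Spinelli [17] survey the bounds now available. Our starting point is Birge's report [4], which merges all periods and random variables of a single-product problem into one period. It bounds the error by means of a priori bounds on the primal and dual variables, and it suggests less extreme aggregations and an extension to several products. Bounds of this kind can be evaluated on each instance, but they come with no assurance that the gap is small relative to the optimal cost.

In this paper we give an aggregation that has such an assurance, for independent, identically distributed demand vectors with backordering. It keeps one aggregate period for each power of two and decides which part of a demand surprise to make up on each time scale. Let $N$ be the number of products plus the number of activities, and let $\beta$ bound the ratios between holding and backorder costs. For normal demand with mean strictly within capacity, the gap is a factor
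$$O\big(\log^{3/2}(N\beta)\,\log^{1/2}(2\beta)\big).$$
The factor applies to the cost in excess of the mean-value problem, so unavoidable production cost does not help to achieve it. It does not otherwise depend on the capacities, the costs or the covariance of demand. The lower bound uses nonanticipativity only to absorb one period's uncertainty, so it also bounds the value of perfect information.

Several ingredients are classical. Linear production smoothing is due to Holt, Modigliani and Simon [10], and Graves [7] used it to trade production variability against inventory. Planning on several time scales goes back to Hax and Meal [9]. Kuhn, Wiesemann and Georghiou [14] obtain bounds from linear rules for the dual variables. Our decomposition over scales resembles the interpolation method of Lions and Peetre [16], and we truncate prices by a stopping rule of Calderón–Zygmund type. What makes the bounds independent of the load is the order of truncation. Production is truncated from short scales to long, and prices from long scales to short.

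Section 2 defines the problem and collects preliminary bounds. Section 3 presents the aggregate problem, its disaggregation and the main theorem. Section 4 gives examples and extends the result to finite horizons and other demand processes.

## 2. Problem Definition and Preliminary Bounds

There are $n$ products and $m$ activities, with slack variables counted as activities. Put $N=n+m$. The problem is

$$\min\quad z=\limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^T\Big[c\cdot x_t+\sum_{i=1}^n\big(h_iI_{t,i}^++b_iI_{t,i}^-\big)\Big]\tag{1}$$

subject to

$$x_t\in P=\{x\in\mathbb R^m: Ax=k,\ x\ge0\},\tag{1.1}$$
$$I_t=I_{t-1}+Rx_t-d_t .\tag{1.2}$$

Here $x_t$ is the vector of activity levels, $Rx_t$ is output, $d_t$ is demand and $I_t$ is net inventory. The holding costs $h_i$ and backorder costs $b_i$ are positive. Unlike [4], we penalize backorders instead of imposing a minimum cumulative production. The discounted finite-horizon criterion of [4] is treated in Section 4.

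The $d_t$ are independent and identically distributed, with finite nonzero covariance. Thus
$$d_t=\bar d+H\zeta_t,$$
where $H$ is $n\times r$ of rank $r$, and the $\zeta_t$ have mean zero and identity covariance. Products may be correlated in any way.

We write $|\cdot|$ for Euclidean length and $H_i$ for row $i$ of a matrix $H$. The letter $C$ denotes absolute constants. Put
$$\sigma_i=|H_i|,\qquad g_i=\min(h_i,b_i),\qquad \beta=\max_i\frac{\max(h_i,b_i)}{g_i},\qquad G=\sum_i g_i\sigma_i .$$

A *plan* is any integrable choice of $I_0,x_1,x_2,\ldots$ satisfying the constraints. It may depend on the entire demand sequence. A *policy* is a plan in which $I_0$ is a chosen constant and $x_t$ is a function of $d_1,\ldots,d_{t-1}$. Let $z^*$ and $z^c$ be the infima of (1) over policies and over plans. The mean-value problem has value
$$z_0=\min\{c\cdot x: x\in P,\ Rx=\bar d\}.$$

We make two assumptions.

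**(A1)** There are $x^\circ\in P$ and an $m\times r$ matrix $F^\circ$ with $x^\circ>0$, $Rx^\circ=\bar d$, $AF^\circ=0$ and $RF^\circ=H$.

**(A2)** Every set $\{x\in P:c\cdot x\le\gamma\}$ is bounded.

Assumption (A1) holds whenever $\bar d$ is interior to the output set $RP$, once activities that vanish on all of $P$ are deleted. Assumption (A2) excludes unlimited free activity.

The multi-product form of the technology in [4] has production $y$, overtime $o$ and idle capacity $s$, with $A_0y-o+s=k$ and output $y$. Deleting $o$ makes the capacities rigid. Alternative routings, flexible machines, subcontracting and co-products also fit (1).

**Averages of a plan.** Consider a plan of finite cost $z$. By (A2), $c\cdot x$ is bounded below on $P$, so the time averages of $E|I_t|$ are bounded. Hence $E|I_T|$ is bounded along some sequence $T\to\infty$. Using (A2) again, we may pass to a subsequence along which
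$$\frac1T\sum_{t\le T}Ex_t\to\bar x\in P,\qquad \frac1T\sum_{t\le T}E|I_{t,i}|\to M_i .\tag{2}$$
Summing (1.2) gives $R\bar x=\bar d$. Therefore
$$z_0\le c\cdot\bar x,\qquad c\cdot\bar x+g\cdot M\le z .\tag{3}$$

**Tails of demand.** A *linear form* is a finite sum $Z=\sum_t\theta_t\cdot\zeta_t$ with deterministic vectors $\theta_t$. For $0<\delta\le1$, let $a(\delta)$ be the least $a\ge1$ such that
$$E[Z^2;\,|Z|>a]\le\delta\quad\text{for every linear form with }EZ^2\le1 .$$
This number is always finite. Indeed, $\zeta_t$ is a bounded centered vector plus a centered vector of arbitrarily small variance, so these $Z^2$ are uniformly integrable.

Call demand *$\kappa$-sub-Gaussian* if $Ee^{\theta\cdot\zeta_t}\le e^{\kappa^2|\theta|^2/2}$ for all $\theta$. In that case $\Pr(|Z|>u)\le2e^{-u^2/2\kappa^2}$, and integration gives
$$a(\delta)\le C\kappa\sqrt{\log(2\kappa/\delta)}.\tag{4}$$
Normal demands have $\kappa=1$, as do independent uniform demands.

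From now on, fix
$$\delta=\frac1{100N^5\beta^2},\qquad a\ge a(\delta),\qquad a'\ge a(1/\beta).$$
If $Z$ is a linear form with $EZ^2\le v^2$ and $\mathcal E$ is any event, the definition gives
$$\Pr(|Z|>av)\le\frac{\delta}{a^2},\qquad E(|Z|-av)^+\le\frac{\delta v}{a},\qquad E[Z^2;\mathcal E]\le v^2\big(\delta+a^2\Pr(\mathcal E)\big).\tag{5}$$
The same inequalities hold with $(a',1/\beta)$ in place of $(a,\delta)$.

**Sums over time scales.** Let $Z_\ell=\sum_t\alpha_{\ell t}\,f_\ell\cdot\zeta_t$ for $\ell=0,1,\ldots$, where $|\alpha_{\ell t}|\le1$ and at most $L2^\ell$ of the $\alpha_{\ell t}$ are nonzero. With $y_\ell=2^{\ell/2}|f_\ell|$, we have
$$|EZ_\ell Z_{\ell'}|\le L\,2^{-|\ell-\ell'|/2}y_\ell y_{\ell'}.$$
Since $\sum_{u\in\mathbb Z}2^{-|u|/2}<6$, it follows that
$$E\Big(\sum_\ell Z_\ell\Big)^2\le6L\sum_\ell2^\ell|f_\ell|^2 .\tag{6}$$
The number of time scales does not appear in (6).

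## 3. Aggregation over Several Time Scales

Choose $0<\varepsilon\le1/2$ with $\varepsilon(c\cdot x^\circ-z_0)\le G$, and put $K=12500a^2$. Let $J_0$ and $J_1$ be the least nonnegative integers with
$$2^{J_0}\ge\max_j\frac{|F^\circ_j|^2}{(\varepsilon x_j^\circ)^2},\qquad 2^{J_1}\ge2K,\tag{7}$$
and put $J=J_0+J_1$. For a nonnegative sequence $y=(y_0,\ldots,y_J)$, define
$$\|y\|=\max\Big\{\Big(\sum_\ell y_\ell^2\Big)^{1/2},\ \frac1{2N}\sum_\ell y_\ell\Big\}.$$

The aggregate variables are mean activity levels $X$, inventory allowances $S$, and $m\times r$ matrices $F_0,\ldots,F_J$. The vector $F_\ell\zeta$ is the part of the response to a shock $\zeta$ that is spread over a block of level $\ell$, whose length is proportional to $2^\ell$. With $\omega=150aa'$, the aggregate problem is

$$\min\quad \hat z=c\cdot X+\omega\,g\cdot S\tag{8}$$

subject to

$$AX=k,\qquad RX=\bar d,\qquad X\ge\varepsilon x^\circ,\tag{8.1}$$
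$$AF_\ell=0\ \text{ for all }\ell,\qquad \sum_\ell RF_\ell=H,\tag{8.2}$$
$$\big\|\big(2^{-\ell/2}|(F_\ell)_j|\big)_\ell\big\|\le X_j,\qquad j=1,\ldots,m,\tag{8.3}$$
$$\big\|\big(2^{\ell/2}|(RF_\ell)_i|\big)_\ell\big\|\le S_i,\qquad i=1,\ldots,n.\tag{8.4}$$

A slow response uses little of the allowance in (8.3) and much of the allowance in (8.4). All time scales share both allowances.

**Disaggregation.** Let $(X,S,F)$ be feasible in (8). Put
$$\Lambda=\lceil100a^2\rceil,\qquad\tau_\ell=\Lambda2^\ell,\qquad\eta_\ell=\frac{\sqrt{\tau_\ell}}{N\beta}.$$
For each level $\ell$, cut time into consecutive blocks of length $\tau_\ell$, numbered $\nu=1,2,\ldots$. Let $D_{\ell,\nu}$ be the sum of the $\zeta_t$ over block $\nu$, with $D_{\ell,0}=0$. For $t$ in block $\nu$, the *request* of level $\ell$ is
$$w_{\ell,t}=D_{\ell,\nu-1}/\tau_\ell .$$

Shorter scales have priority. Level $\ell$ is *open* in period $t$ if
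$$\Big|\sum_{u=0}^{\ell'}(F_u)_j\cdot w_{u,t}\Big|\le\frac{X_j}2\qquad\text{for all }j\text{ and all }\ell'\le\ell .\tag{9}$$
Otherwise it is *closed*, and its request is added to its arrears.

Let $B_{\ell,\nu}\in\mathbb R^r$ be the arrears at the start of block $\nu$, with $B_{\ell,1}=0$. Let $\bar B_{\ell,\nu}$ be the projection of $B_{\ell,\nu}$ onto the ball of radius $\eta_\ell$ about the origin. This amount is repaid evenly over the block. For $t$ in block $\nu$, set
$$\tilde w_{\ell,t}=1_{\{\ell\text{ open at }t\}}w_{\ell,t}+\frac{\bar B_{\ell,\nu}}{\tau_\ell},\qquad B_{\ell,\nu+1}=B_{\ell,\nu}+\sum_{t\in\text{block }\nu}(w_{\ell,t}-\tilde w_{\ell,t}).$$
The disaggregated policy is
$$x_t=X+\sum_\ell F_\ell\tilde w_{\ell,t},\qquad I_{0,i}=\pm a'\sqrt{12\Lambda}\,S_i,\tag{10}$$
with the plus sign when $h_i\le b_i$ and the minus sign otherwise. It uses only past demands.

We first check feasibility. By (8.1) and (8.2), $Ax_t=k$. The open levels form an initial segment, so by (9) their requests change activity $j$ by at most $X_j/2$. By (8.3), the repayments change it by at most
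$$\sum_\ell|(F_\ell)_j|\frac{\eta_\ell}{\tau_\ell}\le\frac{2X_j}{\beta\sqrt\Lambda}\le\frac{X_j}4 .$$
Thus, for every demand sequence,
$$X/4\le x_t\le2X,\tag{11}$$
and $x_t\in P$.

If $\bar d$ is interior to $RP$, the choice of opening stock is immaterial. By (11), we may add a small fixed vector of $\ker A$ to $x_t$ for finitely many periods, and so offset any difference from $I_0$.

We can now state the bounds.

**Theorem.** *Let demand be independent and identically distributed with finite nonzero covariance, and assume (A1) and (A2). The policy (10) obtained from an optimal solution of (8) has cost at most $\hat z$. With $\Gamma=Ca^3a'$,*
$$z^*-z_0\ \le\ \hat z-z_0\ \le\ \Gamma\,(z^*-z_0)\tag{12}$$
*and*
$$\hat z-z_0\ \le\ \Gamma\,(z^c-z_0+G/a).\tag{13}$$
*For $\kappa$-sub-Gaussian demand with fixed $\kappa$, one may take $\Gamma=O\big(\log^{3/2}(N\beta)\log^{1/2}(2\beta)\big)$.*

Inequality (13) also covers planners who see current demand before producing, as in [4]. An additive term is needed there, since with ample capacity such a planner carries no inventory.

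The proof rests on two propositions. Both hold product by product.

**Proposition 1.** *For any feasible solution of (8), the policy (10) satisfies $T^{-1}\sum_{t\le T}Ex_t\to X$. Moreover, for every $t$ and $i$,*
$$E\big[h_iI_{t,i}^++b_iI_{t,i}^-\big]\le\omega g_iS_i .$$

**Proof:** We show first that levels are rarely closed. Fix $t$ and $j$, and put
$$v=X_j/\sqrt\Lambda,\qquad y_\ell=2^{-\ell/2}|(F_\ell)_j|/X_j,\qquad Z_\ell=(F_\ell)_j\cdot w_{\ell,t}.$$
Then $\sum y_\ell^2\le1$, $\sum y_\ell\le2N$ and $EZ_\ell^2\le y_\ell^2v^2$. By (6), every partial sum $Z_0+\cdots+Z_\ell$ has variance at most $6v^2$.

Group the levels by the integer part of $y_0+\cdots+y_\ell$. This gives at most $2N+1$ groups of consecutive levels. By (5), the partial sum at the first level of a group exceeds $\sqrt6\,av$ in absolute value with probability at most $\delta/a^2$.

The other levels of the group have $\sum y_\ell\le1$. If $U$ is the sum of their $|Z_\ell|$, then
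$$E(U-av)^+\le\sum E(|Z_\ell|-ay_\ell v)^+\le\delta v/a .$$
Hence $\Pr(U>2av)\le\delta/a^2$. Since $(\sqrt6+2)av\le X_j/2$, a union bound over groups and activities gives
$$\Pr(\text{some level is closed at }t)\le\frac{2m(2N+1)\delta}{a^2}\le\frac{4N^2\delta}{a^2}.\tag{14}$$

Next we bound the arrears. Fix $\ell$ and omit it from the notation. Let $W_\nu$ be $|D_{\nu-1}|$ times the fraction of block $\nu$ during which the level is closed. The square of a fraction is at most the fraction. Applying (5) and (14) to each coordinate of $D_{\nu-1}$ therefore gives
$$EW_\nu^2\le r\tau(\delta+4N^2\delta)\le5N^3\delta\tau\le\eta^2/4 .$$
In particular, $EW_\nu\le\eta/2$. The variables $Q_\nu=(|B_\nu|-\eta)^+$ satisfy
$$Q_1=0,\qquad Q_{\nu+1}\le(Q_\nu+W_\nu-\eta)^+ .$$

Whether level $\ell$ is open depends only on levels $0,\ldots,\ell$. So for $\nu\ge2$, $W_\nu$ is a fixed function of the shocks in blocks $\nu-1$ and $\nu$, while $W_1=0$. Unroll the recursion and separate even from odd indices. This bounds $Q_\nu$ by the sum of the maxima of two random walks, each with independent increments distributed as $W_2-\eta$.

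Kingman's inequality [12] states that a random walk started at zero, whose increments have mean $-\mu<0$ and variance $\sigma^2$, has expected maximum at most $\sigma^2/2\mu$. Here that bound is at most $\eta/4$. Thus $E|B_\nu|\le3\eta/2$. For $t$ in block $\nu$, the running arrears $B'_{\ell,t}=\sum_{u\le t}(w_{\ell,u}-\tilde w_{\ell,u})$ have length at most $|B_\nu|+W_\nu$. Hence
$$E|B'_{\ell,t}|\le2\eta_\ell .\tag{15}$$
Since $Ew_{\ell,t}=0$, (15) proves the statement about mean activity levels.

It remains to bound the inventory. Let $Y_{\ell,t}=\sum_{u\le t}(\zeta_u-w_{\ell,u})$. This is a combination of at most $2\tau_\ell$ shocks with deterministic coefficients in $[0,1]$. By (8.1) and (8.2),
$$I_{t,i}=I_{0,i}-Z-\Delta,\qquad Z=\sum_\ell(RF_\ell)_i\cdot Y_{\ell,t},\qquad\Delta=\sum_\ell(RF_\ell)_i\cdot B'_{\ell,t}.$$
Put $v_i=\sqrt{12\Lambda}\,S_i$. From (6), (8.4) and (15),
$$EZ^2\le v_i^2,\qquad E|\Delta|\le4\sqrt\Lambda\,S_i/\beta .$$

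Suppose $h_i\le b_i$; the other case is symmetric. By (5), the expected cost of the inventory $a'v_i-Z$ is
$$h_ia'v_i+(h_i+b_i)E(Z-a'v_i)^+\le g_ia'v_i+2\beta g_i\frac{v_i}{\beta a'}\le3a'g_iv_i .$$
The term $\Delta$ adds at most $\beta g_iE|\Delta|$. The total is at most
$$(3\sqrt{12}+4)\,a'\sqrt\Lambda\,g_iS_i\le150aa'g_iS_i .\qquad∎$$

**Proposition 2.** *Let $\bar x$ and $M$ be the averages (2) of any plan of finite cost. Then (8) has a feasible solution with*
$$X=(1-\varepsilon)\bar x+\varepsilon x^\circ,\qquad S_i=3K\,(M_i+\sigma_i/a).$$

**Proof:** This $X$ satisfies (8.1). Take any $s_i>M_i+\sigma_i/a$. It suffices to find $F$ that is feasible with $S=3Ks$, because (8.3) confines $F$ to a compact set and we may let $s$ decrease.

For $F=(F_0,\ldots,F_{J_0})$, define the convex functions
$$\psi_i(F)=\sum_\ell\frac{2^\ell|(RF_\ell)_i|^2}{s_i^2},\qquad\alpha_j(F)=\sum_\ell\frac{2^{-\ell}|(F_\ell)_j|^2}{X_j^2}.$$
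We first bound a weighted average of these functions, and then bound all of them at once.

*Step 1: a candidate for given weights.* Let $\lambda_1,\ldots,\lambda_n,\mu_1,\ldots,\mu_m$ be weights that sum to one and are each at least $1/(2N)$. Introduce the inner products
$$\langle y,y'\rangle_\lambda=\sum_i\frac{\lambda_iy_iy_i'}{s_i^2},\qquad\langle u,u'\rangle_\mu=\sum_j\frac{\mu_ju_ju_j'}{X_j^2}.$$
Take the singular value decomposition of $R$ restricted to $\ker A$. It gives at most $n$ numbers $\gamma_q>0$, orthonormal vectors $u_q\in\ker A$, and an orthonormal basis $e_q$ of $R(\ker A)$, such that
$$Ru_q=\gamma_qe_q,\qquad\langle e_q,Ru\rangle_\lambda=\gamma_q\langle u_q,u\rangle_\mu\quad(u\in\ker A).\tag{16}$$
By (A1), $H=\sum_qe_qf_q^{\mathsf T}$ for some vectors $f_q\in\mathbb R^r$.

Let $\ell(q)$ be the least $\ell\in\{0,\ldots,J_0\}$ with $2^\ell\gamma_q\ge1$, or $J_0$ if there is none. Put $\tau(q)=2^{\ell(q)}$ and
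$$F_\ell=\sum_{q:\,\ell(q)=\ell}\gamma_q^{-1}u_qf_q^{\mathsf T},\qquad V=\sum_q\tau(q)|f_q|^2 .$$
This $F$ satisfies (8.2) and has at most $n$ nonzero levels.

By (16), (7) and Bessel's inequality applied to the columns of $F^\circ$,
$$\sum_q\frac{|f_q|^2}{\gamma_q^2}\le\sum_j\frac{\mu_j|F_j^\circ|^2}{X_j^2}\le2^{J_0}.$$
Each $q$ has $\tau(q)\gamma_q\ge1$ or $\tau(q)=2^{J_0}$. Orthonormality therefore gives
$$\sum_i\lambda_i\psi_i=V,\qquad\sum_j\mu_j\alpha_j=\sum_q\frac{|f_q|^2}{\tau(q)\gamma_q^2}\le V+1 .\tag{17}$$

The indices with $\ell(q)=0$ contribute at most $\sum_q|f_q|^2=\sum_i\lambda_i\sigma_i^2/s_i^2\le a^2$ to $V$. All other indices satisfy $\tau(q)\gamma_q\le2$. We bound their contribution by pricing the balance equations (1.2).

*Step 2: bounded prices.* Let $\mathcal L$ be the set of values $\ell(q)\ge1$. In this step and the next, all levels range over $\mathcal L$. For each level $\ell$, cut time into consecutive intervals of length $2^\ell$. Let $D_\ell(t)$ be the sum of the shocks over the interval containing $t$. Define
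$$\varphi_\ell(t)=\operatorname{dist}(t-1,\,2^\ell\mathbb Z),\qquad\varphi_\ell'(t)=\varphi_\ell(t+1)-\varphi_\ell(t)\in\{1,-1\}.$$
The function $\varphi_\ell$ vanishes in the first period of each interval, is at most $2^{\ell-1}$, and has sum $4^\ell/4$ over an interval.

Let $U_\ell=\sum_{q:\,\ell(q)=\ell}\gamma_qu_qf_q^{\mathsf T}$, and form the sums
$$\Theta_\ell(t)=\sum_{\ell'\ge\ell}\varphi'_{\ell'}(t)\,RF_{\ell'}D_{\ell'}(t),\qquad\Phi_\ell(t)=\sum_{\ell'\ge\ell}\varphi_{\ell'}(t)\,U_{\ell'}D_{\ell'}(t).$$
By (6), coordinate $i$ of $\Theta_\ell(t)$ has variance at most $6s_i^2\psi_i$. Coordinate $j$ of $\Phi_\ell(t)$ has variance at most $6X_j^2\alpha'_j$, where
$$\alpha_j'=\sum_\ell\frac{2^\ell\,|2^{\ell-1}(U_\ell)_j|^2}{X_j^2},\qquad\sum_j\mu_j\alpha_j'=\sum_{q:\,\ell(q)\ge1}\tau(q)\Big(\frac{\tau(q)\gamma_q}2\Big)^2|f_q|^2\le V .$$

Call an interval of level $\ell$ *good* if, for all its periods $t$ and all $i,j$,
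$$|\Theta_\ell(t)_i|\le as_i\sqrt{6\psi_i},\qquad|\Phi_\ell(t)_j|\le aX_j\sqrt{6\alpha_j'} .\tag{18}$$
Both sums are affine in $t$ on each half of the interval, so at most four periods need to be checked. By (5), an interval fails to be good with probability at most $4N\delta/a^2$.

Call an interval *active* if it and all longer intervals containing it are good. Since $|\mathcal L|\le n$,
$$\Pr(\text{a given interval is inactive})\le4N^2\delta/a^2 .\tag{19}$$
Let $\chi_\ell(t)$ indicate that the level-$\ell$ interval containing $t$ is active. Define product and activity prices by
$$p_t=\sum_\ell\chi_\ell(t)\varphi_\ell(t)\,RF_\ell D_\ell(t),\qquad\pi_t=\sum_\ell\chi_\ell(t)\varphi_\ell(t)\,U_\ell D_\ell(t).$$

In each period the active levels form a final segment of $\mathcal L$. Also, $\varphi_\ell$ vanishes whenever a new interval starts. So $(p_{t+1}-p_t,\ \pi_t)$ is either zero or equal to $(\Theta_\ell(t),\Phi_\ell(t))$ for the lowest active level $\ell$. Consequently, $p_{t+1}-p_t$ and $\pi_t$ obey the bounds in (18) for every demand sequence. Since $p_t=0$ once every $2^{J_0}$ periods, $p_t$ is uniformly bounded as well.

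*Step 3: the bound on $V$.* We have $x_t-X\in\ker A$ and $H\zeta_t=R(x_t-X)-(I_t-I_{t-1})$. Using (16), $p_1=0$ and summation by parts, we obtain
$$\sum_{t\le T}\langle p_t,H\zeta_t\rangle_\lambda=\sum_{t\le T}\langle\pi_t,x_t-X\rangle_\mu+\sum_{t\le T}\langle p_{t+1}-p_t,I_t\rangle_\lambda-\langle p_{T+1},I_T\rangle_\lambda .\tag{20}$$
This identity holds on every sample path, whatever the plan knows about the future. Take expectations, divide by $T$, and let $T\to\infty$ along the sequence in (2).

On the right side, the last term vanishes in the limit. Because $x_t\ge0$, the average of $E|x_{t,j}-X_j|$ is asymptotically at most $\bar x_j+X_j\le3X_j$. By (18) and the Cauchy–Schwarz inequality, the right side is asymptotically at most
$$\sqrt6\,a\Big(3\sum_j\mu_j\sqrt{\alpha_j'}+\sum_i\lambda_i\sqrt{\psi_i}\Big)\le4\sqrt6\,a\sqrt V .$$

On the left side, consider an index $q$ with $\ell(q)\ge1$ and one of its intervals, of length $\tau=\tau(q)$. Their contribution is $\chi ZZ'$, where $\chi$ indicates that the interval is active and
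$$Z=\sum_tf_q\cdot\zeta_t,\qquad Z'=\sum_t\varphi_{\ell(q)}(t)\,f_q\cdot\zeta_t,$$
with sums over the interval. We have
$$EZZ'=\tau^2|f_q|^2/4,\qquad EZ^2=\tau|f_q|^2,\qquad EZ'^2\le\tau^3|f_q|^2/4 .$$
By (5), (19) and the Cauchy–Schwarz inequality,
$$E\big[(1-\chi)|ZZ'|\big]\le(5N^2\delta)^{1/2}\,\tau^2|f_q|^2/2\le\tau^2|f_q|^2/8 .$$
So index $q$ contributes at least $\tau(q)|f_q|^2/8$ per period. Incomplete final intervals have no effect in the limit.

Comparing the two sides gives $(V-a^2)/8\le4\sqrt6\,a\sqrt V$. Hence $\sqrt V\le79a$, and by (17),
$$\sum_i\lambda_i\psi_i+\sum_j\mu_j\alpha_j\le2V+1\le K .\tag{21}$$

*Step 4: removing the weights.* By (21), each $\psi_i$ and $\alpha_j$ is at most $2NK$. The candidate has at most $n$ nonzero levels, so
$$\sum_\ell2^{\ell/2}|(RF_\ell)_i|\le2N\sqrt K\,s_i,\qquad\sum_\ell2^{-\ell/2}|(F_\ell)_j|\le2N\sqrt K\,X_j .\tag{22}$$

Let $\mathcal F$ be the compact convex set of all $(F_0,\ldots,F_{J_0})$ satisfying (8.2) and (22). Given any probability vector on the $N$ indices, average it with the uniform vector and apply Steps 1–3. This yields $F\in\mathcal F$ whose weighted average of the $\psi_i$ and $\alpha_j$, under the given vector, is at most $2K$. By the minimax theorem, a single $F\in\mathcal F$ has $\psi_i\le2K$ and $\alpha_j\le2K$ for all $i$ and $j$.

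For this $F$, the left sides of (8.3) and (8.4) are at most $\sqrt{2K}X_j$ and $\sqrt{2K}s_i$. Move each matrix $F_\ell$ to level $\ell+J_1$. This divides the first quantity by $2^{J_1/2}$ and multiplies the second by the same number. Since $2K\le2^{J_1}<4K$, the result satisfies (8.3), and it satisfies (8.4) with $S=3Ks$. ∎

**Proof of the Theorem:** Problem (8) is feasible, as $X=x^\circ$ and $F_J=F^\circ$ show, and it has an optimal solution by (A2). By Proposition 1, the resulting policy costs at most $\hat z$, so $z^*\le\hat z$.

Now take a plan of finite cost $z$. The vector $X$ in Proposition 2 satisfies $c\cdot X\le c\cdot\bar x+G$ by the choice of $\varepsilon$. Using (3),
$$\hat z-z_0\le c\cdot\bar x-z_0+G+3K\omega\,(g\cdot M+G/a)\le Ca^3a'\,(z-z_0+G/a).$$
This proves (13).

Under a policy, $I_{t,i}$ equals a variable independent of $\zeta_t$ minus $Z=H_i\cdot\zeta_t$. For every constant $y$,
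$$E|y-Z|\ge\max\{|y|,\ E|Z|-|y|\}\ge E|Z|/2 .$$
Also $\sigma_i^2\le a\sigma_iE|Z|+\delta\sigma_i^2$, so $E|Z|\ge\sigma_i/(2a)$. Thus $M_i\ge\sigma_i/(4a)$, and (3) gives
$$G/a\le4(z^*-z_0).\tag{23}$$
Since $z^c\le z^*$, (12) follows from (13) and (23) after enlarging $C$. The last assertion follows from (4). ∎

Problem (8) is a second-order cone program with $O(N^2J)$ variables. For rational data, including $H$, $a$ and $a'$, suitable $x^\circ$, $F^\circ$ and $\varepsilon$ are found by linear programming. Hence $J$ is polynomial in the input length.

The point with $X=x^\circ$, $F_J=F^\circ$ and large $S$ satisfies all inequalities strictly, and the sublevel sets are bounded. The ellipsoid method [8] therefore finds a feasible point within $G$ of optimal in polynomial time. By (23), this error changes only the constant $C$. The policy then takes $O(N^2J)$ arithmetic operations per period.

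## 4. Examples and Extensions

In the three examples, $\zeta_t$ is standard normal and $h_i=b_i$. The first shows why several time scales are needed. The other two show that the order of $\Gamma$ cannot be improved for problem (8).

**Example 1.** Let $H$ be the identity, $c=0$ and $\bar d_i\ge1$. Product $i$ has its own line, with capacity $\bar d_i+2^{-i}$, and $g_i=2^{-i}$. Assigning product $i$ to level $2i$ is feasible in (8) with $S_i=2^i$, so $g\cdot S=n$.

If only one level $\ell$ may be used, constraint (8.3) for the slack of line $n$ forces $\ell\ge2n$. Then $g\cdot S\ge2^{n-1}$. A single aggregate period thus weakens the bound by an exponential factor.

**Example 2.** Let $n=25\tau$ for an integer $\tau$. Take $H$ to be the identity, $c=0$, $g_i=1$ and $\bar d_i\ge1$. Let $\{v_j\}$ be a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. Production $y\ge0$ must satisfy $v_j\cdot(y-\bar d)\le1$ for all $j$. Every slack equals 1 at $y=\bar d$, so level 0 alone is feasible in (8), with $g\cdot S=n$.

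On the other hand, every feasible $y$ has $|y-\bar d|\le2$. Summing (1.2) over $\tau$ periods gives
$$\sum_i\big(E|I_{t+\tau,i}|+E|I_{t,i}|\big)\ge n\sqrt{2\tau/\pi}-2\tau\sqrt n\ge n^{3/2}/15 .$$
Hence $z^*\ge n^{3/2}/30$. For $\hat z$ to be an upper bound, $\omega$ must be at least $\sqrt n/30$, which is of order at least $\sqrt{\log N}$.

**Example 3.** Let $v_1,\ldots,v_n$ be a $1/2$-net of the unit sphere of $\mathbb R^r$, closed under negation, with $n\le2\cdot5^r$. Its convex hull contains the ball of radius $1/2$. Let $W$ have columns $v_i$, let $H$ be a right inverse of $W$, and let $g_i=1$.

One machine produces $\theta y$ at no cost, where $y\ge0$ and $\sum y_i=1$. Mean demand is $\theta/n$ for each product, so $W\bar d=0$ and $z_0=0$. Unlimited conversion activities add or subtract the vectors of a basis of $\ker W$, at a small unit cost $c_0>0$.

For a feasible solution of (8), $r=\sum_\ell\operatorname{tr}(WRF_\ell)$. Each trace is at most $\sum_i|(RF_\ell)_i|$. It is also at most $\theta\sum_j|(F_\ell)_j|$, where $j$ ranges over the machine activities. Use the first bound for $2^\ell\ge\tau$ and the second for $2^\ell<\tau$. Then (8.3), (8.4) and the Cauchy–Schwarz inequality give
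$$r\le\sqrt{2/\tau}\;g\cdot S+\theta\sqrt{2\tau}.$$
Taking $\tau=r^2/(8\theta^2)$ shows that $g\cdot S\ge r^2/(8\theta)$.

Now consider the following policy, started from $I_0=0$, and write $w_t=WI_t$. The machine moves $w_{t-1}$ toward the origin by $\min(|w_{t-1}|,\theta/2)$, to a point $w'$. Conversions then make $I_{t-1}+Rx_t-\bar d$ a vector of $\ell_1$ norm at most $2|w'|$. We have
$$E|w_t|^2\le E|w_{t-1}|^2-\theta E|w_{t-1}|+\theta^2/4+r .$$
So the long-run average of $E|w_t|$ is at most $r/\theta+\theta/4$, and the average amount of conversion is finite. Choosing first $\theta$ and then $c_0$ small gives $z^*\le3r/\theta$. Therefore $\hat z\ge\omega rz^*/24$, where $r$ is of order at least $\log N$.

Examples 2 and 3 can be padded to the same size with fixed dummy activities. Together they show that any multiplier $\omega(N)$ making (8) a valid upper bound leaves a worst-case gap of order at least $\log^{3/2}N$.

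We now return to the criterion of [4]. Let $0<\rho\le1$ and $T\le\infty$, with $L=\sum_{t\le T}\rho^{t-1}$ finite. Fix $I_0=0$, and let $z_T^*$ be the infimum over policies of the expected total cost when period $t$ has weight $\rho^{t-1}$.

**Corollary 1.** *Let demand be as in the Theorem. Assume (A2), $P\ne\emptyset$ and $c\ge0$; mean demand may exceed capacity. Let $a\ge a(1/(100(3N)^5))$. Then a policy of total cost at most $C\beta a^3z_T^*$ can be computed in time polynomial in the input length and $\log L$. For $\kappa$-sub-Gaussian demand with fixed $\kappa$, the factor is $O(\beta\log^{3/2}N)$.*

**Proof:** Put $\tau=\lceil L/2\rceil$. Then $\tau\le T$ and $\rho^{\tau-1}\ge1/2$. Form an auxiliary problem of type (1) with holding and backorder costs both equal to $g_i$. Give it $2n$ extra activities that buy or discard product $i$ at unit price $\tau g_i$. After identically zero activities are deleted, it satisfies (A1) and (A2). It has size at most $3N$, and we may take $a'=1$.

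Consider a policy of discounted cost $z_T$. Its first $\tau$ periods cost at most $2z_T$ without discounting. Hence some period $t^*\in[\tau/2,\tau]$ has $\sum_ig_iE|I_{t^*,i}|\le4z_T/\tau$. In the auxiliary problem, repeat the first $t^*$ periods of this policy in cycles, and clear the remaining stock with the extra activities at the start of each cycle. A cycle costs at most $6z_T$. The auxiliary optimum is therefore at most $12z_T^*/\tau$. Since $z_0\ge0$, the Theorem gives $\hat z\le Ca^3z_T^*/\tau$.

Now run the auxiliary policy (10) in the original problem, starting from zero stock and omitting the extra activities. By (11), production costs at most $2\hat z$ per period. Measured with the weights $g_i$, the expected absolute inventory in period $t$ has three parts:

- the auxiliary inventory, at most $\hat z$ by Proposition 1;
- the omitted opening stock, at most $\hat z$ by (10);
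- the omitted purchases and disposals, at most $2t\hat z/\tau$ by (11).

Period $t$ thus costs at most $\beta\hat z(4+2t/\tau)$. Since $L\le2\tau$ and $\sum_{t\le T}t\rho^{t-1}\le L^2$, the total is at most $16\beta\tau\hat z$. ∎

Heavy tails make $a$ large. Merging periods in advance moves their effect into an additive term.

**Corollary 2.** *Under the assumptions of the Theorem, with no sub-Gaussian condition, there is a policy whose cost $z$ satisfies*
$$z-z_0\le C\log^{3/2}(N\beta)\log^{1/2}(2\beta)\,(z^c-z_0)+C'.$$
*Here $C'$ depends only on $N$, $h$, $b$ and the law of $d_t-\bar d$.*

**Proof:** Merge $\tau$ periods into one. This replaces $(R,\bar d,H)$ by $(\tau R,\tau\bar d,\sqrt\tau H)$ and the shocks by normalized sums, while $P$, the costs and $z_0$ are unchanged.

By Lindeberg's theorem, linear forms of unit variance in the merged shocks converge to the normal law as $\tau\to\infty$, uniformly over their coefficients. Their truncated second moments converge as well, since $E[Z^2;|Z|>a]=1-E[Z^2;|Z|\le a]$. So for some $\tau$ depending only on $N$, $\beta$ and the law of the shocks, $a$ and $a'$ may be taken as in (4) with $\kappa=1$.

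Any plan, averaged over blocks with an independent uniform offset, gives a plan for the merged problem of no greater cost. Conversely, run a merged policy at constant activity levels within each block. The inventory then differs from the linear interpolation of its block-end values by a term of standard deviation at most $\sqrt\tau\sigma_i$. By convexity, the extra cost is at most $\beta\sqrt\tau G$. Apply (13) to the merged problem. ∎

Serial correlation can be handled similarly. Suppose
$$d_t=\bar d+H\zeta_t+U_t-U_{t-1},$$
where the $\zeta_t$ are observed and $E|U_{t,i}|\le u_i$ for all $t$. Periodic mean demands have this form, as do stationary invertible autoregressive moving-average demands, by the decomposition of Beveridge and Nelson [3]. The added terms shift the inventory by $U_0-U_t$, so they change the cost of any plan by at most $2\beta\,g\cdot u$. The cost of the policy (10) therefore obeys (13) with $G/a$ replaced by $G/a+4\beta\,g\cdot u$.

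## 5. Conclusions

We have shown that one aggregate period for each power of two is enough to bound a stationary multi-product production problem with backordering. For sub-Gaussian demand and bounded cost ratios, the bounds differ by a polylogarithmic factor in the size of the plant, for any linear technology and at any load below capacity. The aggregate solution yields a feasible policy with the same guarantee. Apart from a term for one period's uncertainty, perfect foresight cannot improve on that policy by more than this factor.

The numerical constants are large, and we have not tried to reduce them. The examples limit only the aggregate problem (8), so other methods may achieve a smaller factor. The guarantee does not cover stocks that may never be backordered, for which $\beta$ is infinite.
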